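# The Value of a Biased Sensor in Online Estimation and Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-fidelity data are usually valued because they are cheap. We show that they can outperform ground-truth data of the same total precision (summed inverse noise variance), and we bound the advantage. We use the autoregressive multi-fidelity Gaussian process with known continuous kernels. Suppose that data with mean fidelity index $\bar f$ reduce the maximum posterior variance to $\tau$, where $\tau$ is small relative to the noise variance. For every $\lambda\ge2$, we prove that ground-truth samples alone reach $\lambda\tau$ with, to leading order, $1/\lambda+(\bar f-1)/(\lambda-1)$ times as much precision. We construct nonstationary kernels for which this rate is exact. With two fidelities and equal precision, the supremum of the asymptotic gain in variance is $(3+\sqrt5)/2$. Given fixed low-fidelity data, the sampling rule of the two-fidelity DMLC algorithm is within a factor $6+o(1)$ of the best variance attainable with its total precision. Coverage regret has no such ceiling. For a two-parameter field, replacing one ground-truth sensor by a biased one lowers the regret from $\Omega(\sqrt T)$ to $O(\log T)$.

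## I. Introduction

Robots with different sensors see different parts of a physical process. For example, one instrument monitoring a lake may respond only to suspended sediment, while another responds to sediment and algae together. If the quantity of interest is the total, the first instrument is biased. It also separates the two contributions, which the second cannot do, and this may help to predict the total elsewhere. This paper asks how much such a sensor can be worth.

In the *coverage* problem [2], agents spread over a region according to a sensory function $\phi$. When $\phi$ is unknown, it can be learned online as a Gaussian process (GP). Convergence guarantees appear in [3], and regret bounds on graphs in [4], [5]. McDonald, Wei and Srivastava [1] bring heterogeneous data into this problem through the multi-fidelity GP (MFGP) of [6]. Their algorithms, Stochastic and Deterministic Sequencing of Multi-fidelity Learning and Coverage (SMLC and DMLC), are driven by the maximum posterior variance. They prove that the estimate converges and remark that lower fidelities speed this up. They do not quantify the improvement.

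Existing quantitative results address other comparisons. The variance under greedy multi-fidelity sampling is bounded through information gain in [7]. Budget allocation is studied in [8], [9], and the effect of design geometry on co-kriging in [10]. The closest work is [8], which computes a minimax error ratio for stationary fields on regular grids. That gain disappears when the two fidelities cost the same. The idea that Gaussian sources can complement one another by revealing confounding terms appears in [11]. To our knowledge, no sharp bound on the multi-fidelity gain was known for arbitrary kernels and designs.

We compare a heterogeneous team with the best homogeneous team of ground-truth sensors, and obtain three results.

1. We bound from below the precision that any multi-fidelity policy needs to meet a small variance threshold. The bound is asymptotically sharp over continuous kernels when the homogeneous team is allowed a threshold at least twice as large. We deduce the largest asymptotic gain at equal precision for every number of fidelities.
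2. With two fidelities and fixed low-fidelity data, no design of equal total precision improves on the variance of DMLC by more than a factor $6+o(1)$.
3. We give a field for which one biased sensor changes the order of the coverage regret, when all agents sample in every iteration.

The link between determinants, maximum variance and effective dimension is due to Kiefer and Wolfowitz [12]; see [14], [15] for kernel settings. The new tools here are a trace inequality that compares designs across fidelities and a construction that attains the resulting bound.

Section II states the problem. Section III describes the designs and proves the estimation results. Section IV presents the coverage example, and Section V concludes.

## II. Preliminaries & Problem Formulation

### A. Coverage Regret and Lloyd's Algorithm

Let $\mathcal D\subset\mathbb R^2$ be compact and convex with nonempty interior. Let $N$ agents occupy distinct points $\eta_1,\dots,\eta_N$, with Voronoi cells $v_i$. For positive $\phi$, define

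$$\mathcal L_\phi(\eta)=\sum_i\int_{v_i}\|q-\eta_i\|^2\phi\,dq,\qquad m_i=\int_{v_i}\phi\,dq,\qquad g_i=\int_{v_i}(q-\eta_i)\phi\,dq .$$

A Lloyd update sends agent $i$ to its centroid $\eta_i^+=\eta_i+g_i/m_i$. The instantaneous regret of [1] is the resulting drop in loss with the cells held fixed. Recomputing the cells can only lower the loss further, so

$$r_\phi(\eta)=\sum_i\frac{\|g_i\|^2}{m_i}\le \mathcal L_\phi(\eta)-\mathcal L_\phi(\eta^+). \tag{1}$$

### B. Heterogeneous Sensing Data as an MFGP

There are $s\ge2$ fidelity levels, with $\phi_1=\delta_1$, $\phi_f=\rho_{f-1}\phi_{f-1}+\delta_f$ and $\phi_s=\phi$. The $\delta_f$ are independent GPs with known means and known continuous kernels, and the $\rho_f>0$ are known. We assume that $\phi$ is not deterministic. A level-$f$ sample is a value of $\phi_f$ plus independent $\mathcal N(0,\sigma_f^2)$ noise, with $\sigma_f>0$.

After multiplying level $f$ by $\rho_{f:s}=\rho_f\cdots\rho_{s-1}$, we may assume that $\phi_f=\delta_1+\dots+\delta_f$. A level-$f$ sample then has *precision* $\pi_f=(\rho_{f:s}\sigma_f)^{-2}$. We write $\sigma=\sigma_s$ and call level-$s$ samples *ground-truth samples*.

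A *design* $\mathcal X$ is a nonempty finite list of locations and levels $(x_i,f_i)$. Its total precision, level shares and *mean fidelity index* are

$$W=\sum_i\pi_{f_i},\qquad w_f=\frac1W\sum_{i:f_i=f}\pi_f,\qquad \bar f=\sum_f f\,w_f\in[1,s].$$

Let $M(\mathcal X)$ be the maximum over $\mathcal D$ of the posterior variance of $\phi$. This depends only on the realized design. Bounds for all designs therefore hold along every run of every adaptive policy, including SMLC and DMLC.

On any finite set of points we can write $\delta_f(x)-\mathbb E\delta_f(x)=a^f(x)^\top\theta^f$, with independent standard normal vectors $\theta^f$. Stack the blocks $a^f(x)$ into $a(x)$, and let $E_f$ project onto block $f$. The posterior variance at $x$ is

$$a(x)^\top(I+B)^{-1}a(x),\qquad B=\sum_i\pi_{f_i}b_ib_i^\top,\quad b_i=(E_1+\dots+E_{f_i})a(x_i). \tag{2}$$

### C. Exchange Rate Between Heterogeneous and Ground-Truth Data

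Let $H(n)$ be the smallest maximum variance achievable with $n$ ground-truth samples and no other data. Let

$$n^\star(\tau)=\min\{n:H(n)\le\tau\}.$$

The proof of [1, Proposition 3] shows that $H(n)\to0$ for every continuous kernel, so $n^\star(\tau)$ is finite for $\tau>0$.

Suppose a heterogeneous design reaches variance $\tau$ with precision $W$. Ground-truth sensors need precision $n^\star(\lambda\tau)/\sigma^2$ to come within a factor $\lambda>1$. We call the ratio $n^\star(\lambda\tau)/(\sigma^2W)$ the *exchange rate*. Our bounds on it involve

$$\kappa(\bar f,\lambda)=\frac1\lambda+\frac{\bar f-1}{\lambda-1}=\frac{\bar f-1/\lambda}{\lambda-1},\qquad \omega=1-\min\{w_1,(1-\lambda/2)_+^2\}. \tag{3}$$

Here $x_+=\max\{x,0\}$, so $\omega=1$ for $\lambda\ge2$.

## III. Sampling Design and Analysis

We first describe a ground-truth design that competes with every heterogeneous design. We then describe the fields on which heterogeneity helps most.

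### A. Ground-Truth Sampling by Determinant Maximization

For ground-truth samples at $z_1,\dots,z_n$, put $C=\sigma^{-2}\sum_i a(z_i)a(z_i)^\top$. Their *effective dimension* is

$$d=\operatorname{tr}\big(C(I+C)^{-1}\big)=\sigma^{-2}\sum_i\operatorname{var}(z_i),$$

where var is the posterior variance given these samples only. The following is a form of the classical exchange argument [12], [13].

**Proposition 1 (Exchange Bound).** *For every $n\ge1$, some design of $n$ ground-truth samples has maximum variance $M$ and effective dimension $d$ satisfying $d\ge nM/(\sigma^2+M)$.*

*Proof.* Choose the points to maximize $\det(I+\sigma^{-2}K)$, where $K$ is their prior covariance matrix. Let $\operatorname{var}_{-i}$ be the posterior variance without sample $i$. The determinant is $1+\operatorname{var}_{-i}(z_i)/\sigma^2$ times a factor that does not depend on $z_i$. Thus $z_i$ maximizes $\operatorname{var}_{-i}$, and $\operatorname{var}_{-i}(z_i)\ge M$. Restoring sample $i$ gives $\operatorname{var}(z_i)\ge\sigma^2M/(\sigma^2+M)$. Sum over $i$. ∎

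### B. Hub-and-Leaf Fields

A *cluster* of order $g\in\{1,\dots,s\}$ has parameters $j\in\mathbb N$ and $u>0$. Its sites are one *hub* and $g-1$ families of $j$ *leaves* each. Take independent variables $\xi_1,\dots,\xi_g\sim\mathcal N(0,j/u)$, and a further independent $\zeta\sim\mathcal N(0,1/u)$ for each leaf.

- At the hub, set $\delta_f=j\xi_f$ for $f\le g$.
- At a leaf of family $f<g$, set $\delta_f=\xi_f$ and $\delta_s=\zeta$.

All other components vanish. Thus $\phi=j(\xi_1+\dots+\xi_g)$ at the hub and $\phi=\xi_f+\zeta$ at a leaf. Every site has prior variance at most $sj^3/u$. Distinct clusters are independent.

We place the sites at the centers of disjoint discs in $\mathcal D$. Each site value is extended by a cone equal to $1$ at the center and $0$ outside the disc. The variance in a disc is then largest at its center, and moving a sample to the center only adds information. It therefore suffices to consider sites. Adding a mean function changes no variance.

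The *hub design* samples only the hub. It spends precision $u$ at level $g$ and $u/j$ at each lower level, rounded up to whole samples. Since $\phi_g=\phi$ at the hub, the variance there is at most $1/u$.

Let $\bar y_f$ be the average level-$f$ reading, with $\bar y_0=0$. For $f<g$, the quantity $(\bar y_f-\bar y_{f-1})/j$ estimates $\xi_f$ with error variance at most $2/(ju)$. Hence the variance throughout the cluster is at most

$$\tau=(1+2/j)/u. \tag{4}$$

A few biased readings at the hub thus reveal the $\xi_f$ separately. Ground-truth readings there reveal only their sum.

### C. Analysis of the Exchange Rate

Let $B\succeq0$ have the block structure of (2), and put $\Gamma=(I+B)^{-1}$. For a set $J$ of blocks, let $\Gamma_J$ be the inverse of the corresponding principal submatrix of $I+B$, padded with zeros. Write $\Gamma_f=\Gamma_{\{f\}}$. We have

$$a^\top\Gamma_Ja=\max\{2a^\top h-h^\top(I+B)h:\ h\text{ supported on }J\}.$$

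So $\Gamma_J$ increases with $J$, and $0\preceq\Gamma_J\preceq\sum_{f\in J}E_f$.

**Proposition 2 (Block Trace Inequality).** *Let $C\succeq0$, $P=I+C$, $1\le k\le s$ and $Z=\Gamma_{\{1,\dots,k\}}$. Then*

$$\operatorname{tr}(CP^{-1})+\operatorname{tr}(PZBZ)\le\operatorname{tr}(C\Gamma)+\sum_{f=1}^s\operatorname{tr}(B\Gamma_f). \tag{5}$$

*Proof.* Put $E=E_1+\dots+E_k$, $\Delta=\Gamma-Z\succeq0$ and $G_\gamma=Z^2+\gamma\Delta$. For $0<\gamma\le1$, the matrix $G_\gamma$ is positive definite, because a null vector would be a null vector of $Z+\Delta=\Gamma$. Also,

$$G_\gamma\preceq(1-\gamma)Z+\gamma\Gamma\preceq E+\gamma(I-E).$$

The map $G\mapsto G^{-1/2}$ reverses the order of positive definite matrices [16, Ch. V]. Hence

$$\frac{d}{d\gamma}\,2\operatorname{tr}G_\gamma^{1/2}=\operatorname{tr}(G_\gamma^{-1/2}\Delta)\ge\operatorname{tr}(E\Delta)+\gamma^{-1/2}\operatorname{tr}((I-E)\Delta).$$

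Integrate over $(0,1]$, using $G_0^{1/2}=Z$ and $(I-E)Z=0$. This gives

$$2\operatorname{tr}G_1^{1/2}\ge\operatorname{tr}\Gamma+\operatorname{tr}Z+\operatorname{tr}((I-E)\Gamma)\ge\operatorname{tr}\Gamma+\sum_f\operatorname{tr}\Gamma_f .$$

The last step compares diagonal blocks, using $Z\succeq\Gamma_f$ for $f\le k$ and $\Gamma\succeq\Gamma_f$ for $f>k$. Expanding $\|P^{1/2}G_1^{1/2}-P^{-1/2}\|_F^2\ge0$ now yields

$$\operatorname{tr}(PG_1)+\operatorname{tr}P^{-1}\ge\operatorname{tr}\Gamma+\sum_f\operatorname{tr}\Gamma_f .$$

Since $Z(I+B)Z=Z$, we have $G_1=\Gamma-ZBZ$. Substitute this, together with $\operatorname{tr}P^{-1}=\operatorname{tr}I-\operatorname{tr}(CP^{-1})$ and $\operatorname{tr}\Gamma_f=\operatorname{tr}E_f-\operatorname{tr}(B\Gamma_f)$, to obtain (5). ∎

We next show that one good heterogeneous design limits the effective dimension of every ground-truth design.

**Proposition 3 (Comparison of Designs).** *Let $M(\mathcal X)\le\tau$. Every design of $n$ ground-truth samples satisfies*

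$$d\le\tau\,(n/\sigma^2+\bar fW). \tag{6}$$

*If its maximum variance $M$ is at least $\lambda\tau$, where $\lambda>1$, then*

$$d\le\tau\,(n/\sigma^2+\bar fW-\omega W\tau/M). \tag{7}$$

*Proof.* Apply (5) with $B$ from $\mathcal X$ and $C$ from the ground-truth design. By (2), $\operatorname{tr}(C\Gamma)\le n\tau/\sigma^2$. Write $a_i=a(x_i)$ and $\vartheta_i=a_i^\top Za_i\in[0,\tau]$. Then

$$\sum_f\operatorname{tr}(B\Gamma_f)=\sum_i\pi_{f_i}\sum_{f\le f_i}a_i^\top\Gamma_fa_i .$$

Each term of the inner sum is at most $\tau$. If $f_i\ge k$, its first $k$ terms are at most $\vartheta_i$. In that case we also have $Zb_i=Za_i$, so Cauchy–Schwarz gives

$$\vartheta_i^2\le(a_i^\top P^{-1}a_i)(a_i^\top ZPZa_i)\le M\,b_i^\top ZPZb_i .$$

Therefore

$$d\le\tau\Big(\frac n{\sigma^2}+\bar fW\Big)-\sum_{i:f_i\ge k}\pi_{f_i}\Big[k(\tau-\vartheta_i)+\frac{\vartheta_i^2}{M}\Big].$$

The brackets are nonnegative, which proves (6).

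Now let $M\ge\lambda\tau$. For $k=2$, each bracket decreases on $[0,\tau]$ and so is at least $\tau^2/M$. The precisions in the sum add up to $(1-w_1)W$. For $k=1$, they add up to $W$, and the minimum of the bracket over $[0,\tau]$ is

$$\frac{\tau^2}M\Big(1-\big(1-\tfrac{M}{2\tau}\big)_+^2\Big)\ge\frac{\tau^2}M\Big(1-\big(1-\tfrac\lambda2\big)_+^2\Big).$$

The better of the two choices gives (7). ∎

**Proposition 4 (Limit on the Exchange Rate).** *Let $\lambda>1$ and $\varepsilon=\tau/\sigma^2<1-1/\lambda$. Every design with $M(\mathcal X)\le\tau$ satisfies*

$$n^\star(\lambda\tau)\le\left\lceil\sigma^2W\,\frac{(1+\lambda\varepsilon)(\bar f-\omega/\lambda)}{\lambda-1-\lambda\varepsilon}\right\rceil. \tag{8}$$

*For $\lambda\ge2$, the fraction tends to $\kappa(\bar f,\lambda)$ as $\varepsilon\to0$.*

*Proof.* Let $n$ be the right side of (8), and take the design of Proposition 1. Suppose that $M>\lambda\tau$, so that $z=\tau/M<1/\lambda$. Proposition 1 gives $d\ge n\varepsilon/(z+\varepsilon)$. Combining this with (7),

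$$n\le\sigma^2W\,(z+\varepsilon)\,\frac{\bar f-\omega z}{1-\varepsilon-z}.$$

Since $\bar f\ge1\ge\omega$, the right side is strictly increasing on $(0,1/\lambda]$. At $z=1/\lambda$ it equals the expression inside the ceiling in (8). Thus $n<n$, a contradiction. ∎

Read as a lower bound on $W$, inequality (8) limits every modification of SMLC or DMLC. We now show that the rate $\kappa$ is attained.

A *team* has $N_f\ge1$ agents at each level $f$, and each agent takes one sample per iteration. Its shares $w_f$ and index $\bar f$ are then constant. Let $W^{(t)}$ and $M^{(t)}$ be its total precision and maximum variance after $t$ iterations. The *DMLC rule* places each ground-truth sample at a global maximizer of the current posterior variance, as in [1, Algorithm 2].

**Proposition 5 (Attainment of the Exchange Rate).**

*(i) For every team, there are continuous kernels, a policy, times $t_j\to\infty$ and thresholds $\tau_j\to0$ such that $M^{(t_j)}\le\tau_j$ and*

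$$\liminf_{j\to\infty}\frac{n^\star(\lambda\tau_j)}{\sigma^2W^{(t_j)}}\ge\kappa(\bar f,\lambda)\quad\text{for every }\lambda>1 .$$

*(ii) For $s=2$, there is a sequence of models, thresholds $\tau_j\to0$ and integers $n_j\to\infty$ with the following property. Given suitable low-fidelity data of precision $o(n_j)$, the DMLC rule reaches $\tau_j$ within $n_j$ samples. In contrast, $n^\star(\lambda\tau_j)\ge(\kappa(2,\lambda)-o(1))n_j$ for every $\lambda>1$.*

*Proof.* Consider first a single cluster. Suppose ground-truth samples bring its variance to at most $\lambda\tau$, with $\tau$ as in (4). Put $\lambda_j=\lambda(1+2/j)$. We use the fact that revealing additional Gaussian variables cannot increase a posterior variance.

Let the hub receive precision $\alpha u$. Reveal $\xi_1,\dots,\xi_{g-1}$ and every $\zeta$. The hub then has variance $j^3/u$, and only its own samples are informative. Thus

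$$\alpha\ge1/\lambda_j-j^{-3}.$$

Let family $f$ receive precision $\beta u$. One of its leaves receives at most $\beta u/j$. Reveal the hub value, every $\xi_{f'}$ with $f'\notin\{f,g\}$, and the $\zeta$ of every other leaf. Now $\xi_f$ has variance $j/(2u)$, and only samples in family $f$ are informative. Before its own samples are used, the chosen leaf has variance at least $\big(1+(\beta+2/j)^{-1}\big)/u$. Including those samples gives

$$\frac1{\lambda_j}\le\frac{\beta+2/j}{1+\beta+2/j}+\frac\beta j .$$

The right side increases with $\beta$, and for fixed $\beta$ it tends to $\beta/(1+\beta)$. Hence $\beta\ge1/(\lambda-1)-o(1)$. Adding the hub and the $g-1$ families, the cluster needs ground-truth precision at least

$$u\,\big(\kappa(g,\lambda)-o(1)\big). \tag{9}$$

The error term vanishes as $j\to\infty$, uniformly in $u$ and $g\le s$.

For (i), we build the field in stages. Stage $j$ has $\lceil w_gp_j\rceil$ clusters of order $g$, for each $g$, with parameters $(j,u_j)$. Let $S_j$ be its number of sites. With $u_0=1$, choose

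$$p_j\ge j\Big(1+\sum_{i<j}S_i\Big),\qquad u_j\ge sj^3\max\{u_{j-1},4^jS_j^2\}.$$

The standard deviations at all sites have a finite sum. The kernels, and almost surely the sample paths, are therefore continuous.

In phase $j$, the team runs the hub design on every cluster of stage $j$. It also spends ground-truth precision $u_j$, rounded up, at every site of an earlier stage. Sites of later stages have prior variance at most $1/u_j$. The phase thus ends with maximum variance at most $\tau_j=(1+2/j)/u_j$.

The phase requires precision $(w_f+o(1))p_ju_j$ at level $f$, and earlier phases are negligible in comparison. Spare samples may be placed anywhere. So the phase ends at a time $t_j$ with $W^{(t_j)}=(1+o(1))p_ju_j$. Since $\kappa$ is affine in its first argument, summing (9) over stage $j$ proves (i).

For (ii), take one cluster of order 2 with $u=j^2$, and let $\tau_j$ be given by (4). Supply the low-fidelity part of the hub design in advance. It has precision $j+O(1)$ and already brings every leaf to variance at most $\tau_j$. The DMLC rule therefore samples the hub until the threshold is met, which takes at most $n_j=\lceil\sigma^2u\rceil$ samples. Now apply (9). ∎

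For $\lambda\ge2$, the two propositions match for every team. For $1<\lambda<2$, their limiting rates differ by at most $w_1/(\lambda(\lambda-1))$. This gap disappears when we maximize over teams, because $\bar f\le s-w_1$ implies $\bar f-\omega/\lambda\le s-1/\lambda$. The supremum over teams is therefore $\kappa(s,\lambda)$ for every $\lambda>1$. Letting $\lambda\downarrow1$ shows that no finite exchange rate guarantees the same variance.

We now compare the two kinds of team at equal precision. Define

$$\mathcal G=\limsup_{t\to\infty}\frac{H(\lfloor\sigma^2W^{(t)}\rfloor)}{M^{(t)}},\qquad \Lambda(x)=\frac{x+1+\sqrt{(x+1)^2-4}}2 .$$

**Proposition 6 (Gain at Equal Precision).** *For every team, all continuous kernels and every policy, $\mathcal G\le\Lambda(\bar f)$ if $\bar f\ge3/2$, and $\mathcal G\le4\bar f/3$ otherwise. For every team, some continuous kernels and some policy give $\mathcal G\ge\Lambda(\bar f)$. Consequently, the supremum of $\mathcal G$ with $s$ fidelities is $\Lambda(s)$. For $s=2$ it is $(3+\sqrt5)/2$.*

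*Proof.* The function $\kappa(\bar f,\cdot)$ is strictly decreasing and equals $1$ at $\Lambda(\bar f)$. Also, $\Lambda(3/2)=2$.

If $M^{(t)}$ does not tend to zero, then $\mathcal G=0$. Otherwise, apply (8) with $\tau=M^{(t)}$. It gives $\mathcal G\le\lambda$ whenever $(\bar f-\omega/\lambda)/(\lambda-1)<1$. If $\bar f\ge3/2$, this holds for all $\lambda>\Lambda(\bar f)$. If $\bar f<3/2$, it holds for $4\bar f/3<\lambda\le2$, because then $\bar f-\omega/\lambda\le\bar f-1+\lambda/4$.

For $1<\lambda<\Lambda(\bar f)$, Proposition 5(i) gives $n^\star(\lambda\tau_j)>\sigma^2W^{(t_j)}$ for large $j$. Hence $\mathcal G\ge\lambda$. Finally, $\Lambda$ is increasing, $\Lambda(s)>2$, and $\bar f$ can be arbitrarily close to $s$. ∎

In terms of posterior standard deviation, the limit for two fidelities is the golden ratio.

### D. Analysis of DMLC

Inequality (6) also turns the convergence statement of [1] into a comparison with the best possible design. Let ground-truth samples follow the DMLC rule, with any finite sets of lower-fidelity samples taken before or between them. Let $M_k$ be the maximum variance just before ground-truth sample $k+1$.

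**Proposition 7 (Near-Optimality of DMLC).** *For all $0\le j<n$ and every design $\mathcal X$ with precision $W$ and index $\bar f$,*

$$M_n\le2\Big(1+\frac{M_j}{\sigma^2}\Big)\frac{n+\sigma^2\bar fW}{n-j}\,M(\mathcal X). \tag{10}$$

*In particular, let $s=2$ and let the low-fidelity data of DMLC be fixed. As $n\to\infty$, we have $M_n\le(6+o(1))M(\mathcal X)$ for every design whose precision is at most that of all the data used by DMLC.*

*Proof.* The sequence $u_k=M_k/\sigma^2$ is positive and nonincreasing. Let $d$ be the effective dimension of the first $n$ ground-truth samples $z_1,\dots,z_n$. Put $c_k=a(z_{k+1})/\sigma$, and let $Q_k\succeq I$ be the posterior precision matrix just before sample $k+1$.

Fix $i<n$ and set $R_k=Q_i+\sum_{l=i}^{k-1}c_lc_l^\top$. For $i\le k<n$ we have $Q_i\preceq R_k\preceq Q_k$, and so

$$u_k\le c_k^\top R_k^{-1}c_k\le c_k^\top Q_i^{-1}c_k\le u_i .$$

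The Sherman–Morrison formula and Cauchy–Schwarz give

$$\operatorname{tr}(Q_iR_k^{-1})-\operatorname{tr}(Q_iR_{k+1}^{-1})=\frac{c_k^\top R_k^{-1}Q_iR_k^{-1}c_k}{1+c_k^\top R_k^{-1}c_k}\ge\frac{u_k^2}{u_i(1+u_i)} .$$

With $C'=R_n-Q_i\preceq C$, the left sides sum to

$$\operatorname{tr}\big(C'(Q_i+C')^{-1}\big)\le\operatorname{tr}\big(C'(I+C')^{-1}\big)\le d.$$

Put $U_i=\sum_{k=i}^{n-1}u_k^2$ and $D=(1+u_j)d$. We have shown that $U_i\le Du_i$ for $j\le i<n$. Hence $U_i-U_{i+1}\ge\max\{u_n^2,U_i^2/D^2\}$, and

$$n-j\le\sum_{i=j}^{n-1}\int_{U_{i+1}}^{U_i}\frac{dy}{\max\{u_n^2,y^2/D^2\}}\le\frac{2D}{u_n}.$$

Together with (6), this proves (10).

Taking $j=0$ and an optimal design of $n$ ground-truth samples shows that $M_n=O(H(n))$, so $M_n\to0$. The last claim follows with $j=\lfloor\sqrt n\rfloor$, $\bar f\le2$ and $\sigma^2W\le n+O(1)$. ∎

## IV. A Coverage Example

The bounds above let agents sample anywhere. Coverage regret charges them for leaving their centroids, and this can make a biased sensor far more valuable.

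Let $\mathcal D=[0,1]^2$, $N\ge2$, $\varrho_0=9^{-N}$ and $\ell(q)=q_1+q_2$. Define a corner bump $\psi=(1-2\ell/\varrho_0)_+$ and two fidelities

$$\phi_1=9+\theta_1,\qquad \phi=\phi_1+\theta_2(1+\psi).$$

Here $\theta$ is a standard normal vector conditioned on $[-1,1]^2$, so that $6\le\phi\le12$. In each iteration the agents move to distinct points of their choice. Each takes one sample there, with noise variance $\sigma^2$. Let $R_T(\theta)$ be the expected sum of (1) over $T$ iterations, given $\theta$.

**Proposition 8 (Separation in Coverage Regret).**

*(i) If all agents have ground-truth sensors, every policy has $\mathbb E R_T(\theta)\ge c\sqrt T$, where $c>0$ depends only on $N$ and $\sigma$.*

*(ii) If one of these sensors is replaced by a low-fidelity sensor, some policy has $R_T(\theta)\le24+(96+18\sigma^2)\lceil\log_2T\rceil$ for all $T\ge1$ and $\theta\in[-1,1]^2$.*

*Proof.* Part (i) adapts the uninformative-action argument from dynamic pricing [17]. By (1) and Cauchy–Schwarz, every set $J$ of agents satisfies

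$$r_\phi(\eta)\ge\frac1{24}\,\ell\Big(\sum_{i\in J}g_i\Big)^2. \tag{11}$$

We first show that visiting the corner is costly. Suppose $\ell(\eta_i)\le\varrho_0$ for some $i$. One of the $N$ annuli $\{\varrho<\|q\|\le9\varrho\}$, with $\varrho=9^k\varrho_0$ and $0\le k<N$, contains no agent. Let $J$ be the set of agents with $\|\eta_i\|\le\varrho$.

Each point of the triangle $\{\ell\le4\varrho\}\cap\mathcal D$ is within $5\varrho$ of these agents, and farther than $5\varrho$ from all others. Their cells therefore cover the triangle. Since $\ell(\eta_i)\le2\varrho$ for $i\in J$,

$$\ell\Big(\sum_{i\in J}g_i\Big)\ge6\int_{2\varrho}^{4\varrho}(y-2\varrho)y\,dy-12\int_0^{2\varrho}(2\varrho-y)y\,dy=24\varrho^3 .$$

By (11), such a configuration has regret at least $24\varrho_0^6$.

Now take $\theta\in[0,1]\times[-1,0]$, $h=T^{-1/4}$ and $\theta'=\theta+(-h,h)$. The corresponding field is $\phi'=\phi+h\psi$. If $\ell(\eta_i)>\varrho_0$ for every $i$, then $\ell(\sum_i g_i)$ differs between the two fields by at least $\frac12h\varrho_0\int\psi$. Combining (11) with the corner bound, every configuration satisfies

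$$r_\phi(\eta)+r_{\phi'}(\eta)\ge c_1h^2,$$

with $c_1>0$ depending only on $N$.

The two fields differ only in the corner. The Kullback–Leibler divergence between the laws $\mathbb P,\mathbb P'$ of the two histories therefore satisfies

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac{Nh^2}{2\sigma^2}\cdot\frac{R_T(\theta)}{24\varrho_0^6}=c_2h^2R_T(\theta).$$

The inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}}$ [18, Lemma 2.6] gives

$$R_T(\theta)+R_T(\theta')\ge\tfrac12c_1\sqrt T\,e^{-c_2R_T(\theta)/\sqrt T}.$$

So the left side is at least $\min\{1,\frac12c_1e^{-c_2}\}\sqrt T$. The prior density is bounded below on $[-1,1]^2$, and integrating over $\theta$ proves (i).

For (ii), let $y_1$ be the low-fidelity reading in an iteration. Let $y_2$ be the reading of a fixed ground-truth agent, located at $x$. Given $\theta$ and the past, $y_1-9$ and $(y_2-y_1)/(1+\psi(x))$ are unbiased for $\theta_1$ and $\theta_2$. Their variances are at most $\sigma^2$ and $2\sigma^2$, wherever the agents stand.

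Average these estimates over the first $t$ iterations and clip them to $[-1,1]$. The resulting field satisfies $6\le\hat\phi\le12$ and

$$\mathbb E\|\hat\phi-\phi\|_\infty^2\le18\sigma^2/t.$$

The policy recomputes $\hat\phi$ after iteration $2^e$, for $e=0,1,\dots$. It then applies Lloyd updates for $\hat\phi$ through iteration $2^{e+1}$. These updates keep the agents distinct, since each centroid is interior to its cell. By (1), the values of $r_{\hat\phi}$ in one epoch sum to at most $\max\mathcal L_{\hat\phi}\le24$.

Let hats denote quantities computed from $\hat\phi$. Then $\|g_i-\hat g_i\|\le\sqrt2\,|v_i|\,\|\hat\phi-\phi\|_\infty$ and $m_i\ge6|v_i|\ge\hat m_i/2$. Hence

$$r_\phi\le4r_{\hat\phi}+\|\hat\phi-\phi\|_\infty^2 .$$

Each epoch thus costs at most $96+18\sigma^2$ in expectation. The first iteration costs at most $24$. ∎

## V. Conclusion

We quantified the advantage of heterogeneous sensing in the model of [1]. At equal total precision, it can lower the asymptotic maximum posterior variance by a factor of at most $\Lambda(s)$, and this constant is sharp over teams and continuous kernels. With two fidelities and fixed low-fidelity data, DMLC is already within a factor $6+o(1)$ of optimal. For coverage regret, an example shows that the advantage can be unbounded.

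Two questions remain open. For a fixed team, our bounds do not match when $1<\lambda<2$, or at equal precision when $\bar f<3/2$. In addition, the extremal kernels are nonstationary, and we have not determined the best constants for the squared exponential or Matérn families.
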